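\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}

\begin{document}

\title{Limits of Forgetful Consensus Protocols for Single-Input Linear Multi-agent Systems with Weighted Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Adaptive consensus protocols are commonly protected against parameter drift by a leakage term, after which only a bounded consensus error is guaranteed. This paper asks whether a better choice of the leakage and of the nonlinear gains could restore exact consensus. We consider continuous, time-invariant, finite-dimensional protocols that are common to all followers and are driven by the weighted sum of relative states. Such a protocol is called forgetful if its state has a globally asymptotically stable equilibrium for each constant input. It is shown that no forgetful protocol achieves consensus of double integrators on all weighted directed graphs rooted at the leader. The obstruction is global, since nonlinear protocols can be locally stable on all these graphs. For stabilizable single-input agents without nonzero imaginary eigenvalues, a complete criterion is obtained. A forgetful protocol can make consensus globally asymptotically stable on all such graphs if and only if the agents have no eigenvalue with positive real part and at most a simple zero eigenvalue.
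\end{abstract}

\section{Introduction}

A consensus protocol is fully distributed if it can be designed without knowledge of the communication graph. For general linear agents and directed leader-follower graphs, such protocols were obtained in \cite{LWDR} by letting each follower adapt a coupling weight. Lv, Li, Duan and Feng \cite{LLDF} gave a simpler design, in which the gain is the sum of an adaptive weight and a quadratic function $\rho_i$ of the local error. The adaptive weights never decrease, and they drift under persistent disturbances. The usual remedy is leakage, which is linear in \cite{LD} and quadratic in \cite{LLDF}. It yields an ultimate bound on the error, but the bound remains positive when the disturbances are zero.

The additive gain of \cite{LLDF} separates two mechanisms, a nonlinearity without memory and a weight that remembers. The nonlinearity alone already gives ultimate boundedness (Proposition \ref{prop} below). It is then natural to ask whether some other nonlinearity, with some other leakage law, could give exact consensus on every graph. In other words, can a fully distributed protocol afford to forget?

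The known obstructions concern linear protocols. Tuna \cite{Tuna} showed that one linear gain synchronizes neutrally stable agents on all connected weighted digraphs, and that this fails in general for Jordan blocks on the imaginary axis. Tegling, Bamieh and Sandberg \cite{TBS} showed that fixed linear gains lose stability for integrator chains on certain growing families of graphs. Liu, Saberi and Stoorvogel \cite{LSS} gave necessary conditions for linear dynamic protocols and single-input single-output agents. Other results address different settings. The limitation in \cite{FS} covers nonlinear controllers but concerns disturbance amplification along a string, and the scalable design in \cite{HT} uses multi-hop information. The linear obstructions do not extend to nonlinear protocols by linearization. Indeed, Section 5 gives a polynomial protocol for double integrators that is locally asymptotically stable on every graph.

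In this paper, we answer the question for identical, continuous, time-invariant protocols whose finite-dimensional state settles to a globally asymptotically stable equilibrium under each constant input. We call them forgetful. There are two main results. First, no forgetful protocol achieves consensus of double integrators on all weighted directed graphs rooted at the leader. A protocol that works for one follower has periodic solutions of every amplitude on suitable complete graphs with nearly symmetric weights. Second, we treat stabilizable single-input agents without nonzero imaginary eigenvalues. For them, a forgetful protocol can give globally asymptotically stable consensus on all these graphs only when a static linear gain already does. Both results use the freedom to choose real edge weights, as in \cite{Tuna}. The protocol of \cite{LLDF} without leakage achieves consensus for all such weights.

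Section 2 collects the preliminaries. Section 3 defines forgetful protocols and constructs the periodic solutions. Section 4 proves the two main results. Examples are given in Section 5, and Section 6 lists what remains open.

\section{Mathematical Preliminaries}

We write $\iota=\sqrt{-1}$ and denote by $e_1$ the first coordinate vector. For a $2\pi$-periodic function $v$, the Fourier coefficients are $\hat v_k$ and the mean is $\hat v_0$. We use the standard properties of the Brouwer and Leray--Schauder degrees \cite{Deim}. We also use Landau's inequality: on any interval of unit length,
\begin{equation}\label{landau}
\sup|Y^{(j)}|\le C_m\big(\sup|Y|+\sup|Y^{(m)}|\big),\qquad 0\le j\le m.
\end{equation}

A weighted directed graph on the nodes $0,\dots,N$ is given by numbers $a_{ij}\ge0$, $i\ne j$, where $a_{ij}>0$ means that node $i$ receives information from node $j$. Node $0$ is the leader and receives nothing. The matrix $L_1=[l_{ij}]\in\R^{N\times N}$ has entries $l_{ii}=\sum_{j\ne i}a_{ij}$, the sum including $j=0$, and $l_{ij}=-a_{ij}$ for $i\ne j$.

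\begin{lemma}[see \cite{LWDR,LLDF}]\label{lemG}
If the graph has a spanning tree rooted at the leader, then $L_1$ is a nonsingular $M$-matrix, and $GL_1+L_1^TG>0$ for some $G=\mathrm{diag}(g_1,\dots,g_N)>0$.
\end{lemma}

Our vector fields are only continuous, so solutions need not be unique. Statements about convergence and stability refer to all maximal solutions.

\begin{lemma}[{\cite[Theorem II.3.2]{Hart}}]\label{kamke}
Let $X$ be a continuous vector field on $\R^d$ whose solutions are all defined on $[0,\infty)$. Let continuous fields $X_k$ converge to $X$ locally uniformly. Then any sequence of solutions of $\dot w=X_k(w)$ with bounded initial values has a subsequence converging to a solution of $\dot w=X(w)$, uniformly on each interval $[0,T]$.
\end{lemma}

The next fact is classical for flows \cite{KZ}.

\begin{lemma}\label{index}
If $X$ is continuous on $\R^d$ and all solutions of $\dot w=X(w)$ tend to $0$, then $X$ has degree $(-1)^d$ on balls centered at $0$.
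\end{lemma}

\begin{proof}
Take smooth $X_k\to X$, and let $B_R$ be the open ball of radius $R$. By Lemma \ref{kamke}, for each $R$ there is $T_R$ such that, for large $k$, every solution of $X_k$ starting in $\bar B_R$ visits $B_1$ during $[1,T_R]$. By the same lemma, there is $R$ such that, for large $k$, the solutions starting in $\bar B_1$ stay in $B_R$ on $[0,T_1]$, and hence forever. The flow $\phi_t$ of $X_k$ therefore maps $\bar B_R$ into $B_R$ for $t\ge T_R$, and has no periodic point on $\partial B_R$. The maps $(\phi_t(w)-w)/t$ deform $X_k$ into a field that points inward on $\partial B_R$. Finally, $X$ vanishes only at $0$, so it has the same degree as $X_k$ for large $k$.
\end{proof}

Let $m\ge1$, and let $p:\R\to\R$ be continuous with $p(y)=0$ if and only if $y=0$. We call the equation
\begin{equation}\label{scalar}
Y^{(m)}=p(Y)
\end{equation}
\emph{oscillatory} if $m$ is even and $(-1)^{m/2}yp(y)>0$ for all $y\neq0$.

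\begin{lemma}\label{liou}
A bounded solution $Y$ of \eqref{scalar} vanishes identically in each of the following cases:
\begin{itemize}
\item[(a)] $Y$ is defined on $\R$ and changes sign finitely many times;
\item[(b)] $Y$ is defined on $\R$ and \eqref{scalar} is not oscillatory;
\item[(c)] $Y$ is defined on $[0,\infty)$, \eqref{scalar} is not oscillatory, and $Y^{(j)}(0)=0$ for $\min\{1,m-1\}\le j\le m-1$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{landau}, the derivatives of $Y$ up to order $m$ are bounded.

(a) The function $Y^{(m)}=p(Y)$ has no more sign changes than $Y$. Hence $Y^{(m-1)},\dots,Y$ are, in turn, monotone near $\pm\infty$ and have limits there. The limits of $Y',\dots,Y^{(m)}$ are zero by boundedness, and so are those of $Y$, by \eqref{scalar}. If a nonzero $C^1$ function tends to zero at $\pm\infty$, its derivative has at least one more sign change than it has. Thus, if $Y\not\equiv0$, then $Y^{(m)}$ has more sign changes than $Y$, a contradiction.

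(b), (c) Either $p(y)$ or $yp(y)$ has constant sign for $y\ne0$. In the first case let $W=Y^{(m-1)}$, so that $W'=p(Y)$. In the second case, integration by parts gives a linear combination $W$ of the products $Y^{(j)}Y^{(m-1-j)}$ such that
\[
W'=Yp(Y)\quad(m\text{ odd}),\qquad W'=Yp(Y)-(-1)^{m/2}\big(Y^{(m/2)}\big)^2\quad(m\text{ even}).
\]
The last two terms have the same sign, because \eqref{scalar} is not oscillatory. In all cases $W$ is bounded and monotone, and $|W'|\ge\min\{1,|Y|\}\,|p(Y)|$. Barbalat's lemma gives $Y\to0$ at each infinite end of the domain, and then $W\to0$ there by \eqref{landau}. In case (c) we also have $W(0)=0$. Thus $W\equiv0$, and so $Y\equiv0$.
\end{proof}

\section{Forgetful Consensus Protocols and Periodic Solutions}

The network consists of a leader and $N$ followers with dynamics
\begin{equation}\label{agent}
\dot x_i=Ax_i+Bu_i,\qquad x_i\in\R^n,\quad i=0,\dots,N,\qquad u_0=0.
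\end{equation}

\begin{assumption}\label{a1}
The graph has arbitrary nonnegative weights and a spanning tree rooted at the leader.
\end{assumption}

Follower $i$ measures $\xi_i=\sum_{j}a_{ij}(x_i-x_j)$. By Lemma \ref{lemG}, the consensus error $\xi=(\xi_1,\dots,\xi_N)$ tends to zero if and only if all $x_i-x_0$ do. Every follower uses the same protocol
\begin{equation}\label{prot}
\dot z_i=F(z_i,\xi_i),\qquad u_i=h(z_i,\xi_i),\qquad z_i\in\R^q,\quad q\ge0,
\end{equation}
where $F$ and $h$ are continuous and $F$ is Lipschitz in $z_i$ on compact sets. The closed loop is formed by \eqref{prot} and
\begin{equation}\label{loop}
\dot\xi_i=A\xi_i+B\sum_{j=1}^Nl_{ij}u_j .
\end{equation}

\begin{definition}
The protocol \eqref{prot} is \emph{forgetful} if, for each constant $\zeta\in\R^n$, the system $\dot z=F(z,\zeta)$ has a globally asymptotically stable equilibrium $z^*(\zeta)$. We translate $z$ so that $z^*(0)=0$.
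\end{definition}

\begin{definition}
The protocol \emph{achieves consensus} on a graph if every closed-loop solution is defined on $[0,\infty)$, has bounded $z_i$, and satisfies $\xi\to0$. It achieves \emph{stable consensus} if, in addition, the origin of the closed loop is Lyapunov stable.
\end{definition}

No rate of forgetting is prescribed. Continuous memoryless protocols are forgetful, and so are those built from stable linear filters followed by a continuous map.

For stabilizable $(A,B)$, the designs in \cite{LLDF} use a matrix $P>0$ with $AP+PA^T-2BB^T<0$, and
\[
K=-B^TP^{-1},\qquad\Gamma=K^TK,\qquad\rho_i=\xi_i^TP^{-1}\xi_i.
\]
The first design is $u_i=(c_i+\rho_i)K\xi_i$, $\dot c_i=\xi_i^T\Gamma\xi_i$, with $c_i(0)>0$. It is not forgetful. It achieves consensus under Assumption \ref{a1}, because its proof uses the graph only through Lemma \ref{lemG}. The second, robust design has coupling weights $1+z_i$. With a common leakage coefficient $\varphi>0$, it reads
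\begin{equation}\label{leak}
u_i=(1+z_i+\rho_i)K\xi_i,\qquad\dot z_i=-\varphi z_i|z_i|+\xi_i^T\Gamma\xi_i,
\end{equation}
where we have extended it from the invariant set $z_i\ge0$ to $\R$. This protocol is forgetful, as is the one with linear leakage in \cite{LD}.

Setting $c_i=0$ in the Lyapunov function of \cite{LLDF} shows that ultimate boundedness needs no memory.

\begin{proposition}\label{prop}
Let $(A,B)$ be stabilizable, let Assumption \ref{a1} hold, and add bounded disturbances to the right-hand sides of \eqref{agent}. Under $u_i=\rho_iK\xi_i$, the error $\xi$ is uniformly ultimately bounded.
\end{proposition}

\begin{proof}
The disturbances add a bounded term $w_i$ to \eqref{loop}. Choose $\gamma,\lambda_0>0$ with $P^{-1}A+A^TP^{-1}\le2\Gamma-\gamma P^{-1}$ and $GL_1+L_1^TG\ge\lambda_0I$. For $V=\frac12\sum_ig_i\rho_i^2$,
\[
\dot V\le-2\gamma V+\sum_i(2g_i\rho_i-\lambda_0\rho_i^2)\|K\xi_i\|^2+2\sum_ig_i\rho_i\xi_i^TP^{-1}w_i
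\le-2\gamma V+C(\|\xi\|^2+\|\xi\|^3).
\]
The claim follows because $V$ is positive definite and quartic.
\end{proof}

To study exact consensus, we need the response of a forgetful protocol to slow inputs. The next lemma is of the type introduced in \cite{Hopp}.

\begin{lemma}\label{slow}
For a forgetful protocol, $z^*$ is continuous. The solutions of $\dot z=F(z,\zeta(t))$ with continuous input $\zeta(t)$ have the following properties.
\begin{itemize}
\item[(a)] If $\zeta(t)\to0$ and $z$ is bounded, then $z(t)\to0$.
\item[(b)] For each $R$ there is $M$ such that, for each $\eta>0$, there are $\delta,T>0$ with the following property. If $\|z(0)\|\le R$, $\|\zeta(t)\|\le R$, and $\|\zeta(t)-\zeta(t')\|\le\delta$ whenever $|t-t'|\le1$, then
\[
\|z(t)\|\le M\quad(t\ge0),\qquad\|z(t)-z^*(\zeta(t))\|\le\eta\quad(t\ge T).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Fix $a\in\R^n$, $R'>0$ and $\eta\le1$. By the converse Lyapunov theorem \cite[Theorem 4.17]{Khal}, $\dot z=F(z,a)$ has a smooth, proper, strict Lyapunov function. Between any two positive levels its derivative remains uniformly negative for inputs near $a$. Hence there are $\delta_a,T_a>0$ with the following property. While the input stays within $2\delta_a$ of $a$, solutions starting in $\|z\|\le R'$ stay in a fixed compact set, and after time $T_a$ they stay within $\eta/2$ of $z^*(a)$. Constant inputs give $\|z^*(a')-z^*(a)\|\le\eta/2$ for $\|a'-a\|\le2\delta_a$. This proves continuity and (a).

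For (b), take $R'\ge R$ with $R'\ge1+\max_{\|a\|\le R}\|z^*(a)\|$. Cover the ball $\|a\|\le R$ by finitely many of the balls with center $a$ and radius $\delta_a$. Choose an integer $T\ge\max T_a$, and then $\delta\le\min\delta_a/(2T)$. On each interval $[kT,(k+2)T]$ the input stays within $2\delta_a$ of one center. By induction on $k$, we have $\|z(kT)\|\le R'$, and the required estimate holds on $[(k+1)T,(k+2)T]$. The bound $M$ obtained for $\eta=1$ serves for all $\eta$ after decreasing $\delta$.
\end{proof}

From now on we consider the following agents.

\begin{assumption}\label{a2}
The input is scalar, $(A,B)$ is stabilizable, and $A$ has no nonzero eigenvalue on the imaginary axis. The algebraic multiplicity of the eigenvalue $0$ is denoted by $m\ge0$.
\end{assumption}

If all $\xi_i$ start in the controllable subspace, they remain there, and this subspace carries all eigenvalues with nonnegative real part. In proving negative results we may therefore assume that $(A,B)$ is in controllable canonical form. Then $\xi_i=(y_i,\dot y_i,\dots,y_i^{(n-1)})$, and \eqref{loop} becomes
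\begin{equation}\label{canon}
\chi\Big(\frac{d}{dt}\Big)y_i=\sum_{j=1}^Nl_{ij}u_j,\qquad\chi(s)=\det(sI-A)=s^m\chi_1(s).
\end{equation}
The polynomial $\chi_1$ has no root on the imaginary axis. Put
\begin{equation}\label{defp}
\beta=\chi_1(0),\qquad p(y)=\beta^{-1}h\big(z^*(ye_1),ye_1\big).
\end{equation}
Thus $\beta p(y)$ is the control at which the protocol settles under the constant error $ye_1$.

Let $\theta_j=2\pi j/N$. We use the complete graphs with weights
\begin{equation}\label{graph}
a_{i0}=\frac{\mu\nu^m}{2},\qquad a_{ij}=\frac{\mu\nu^m}{2N}\big(1+\alpha\sin\theta_{j-i}\big),\qquad 1\le i\ne j\le N.
\end{equation}

\begin{theorem}\label{th1}
Let Assumption \ref{a2} hold with $m\ge2$, and let the protocol be forgetful. Suppose that \eqref{scalar}, with $p$ given by \eqref{defp}, is oscillatory. Fix $r>0$ and $\alpha_0\in(0,1)$. There is $R>0$ such that, for all sufficiently large $N$ and all sufficiently small $\nu>0$, one can choose $\mu\in(0,R)$ and $|\alpha|<\alpha_0$ for which the closed loop on the graph \eqref{graph} has a $2\pi/\nu$-periodic solution with $\max_t|y_i(t)|=r$ for every follower.
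\end{theorem}

\begin{proof}
Let $\tau=\nu t$. We seek a rotating wave
\[
\xi_i(t)=\zeta(\tau+\theta_i),\qquad z_i(t)=z(\tau+\theta_i),
\]
with $\zeta$ and $z$ of period $2\pi$. Let $y$ be the first component of $\zeta$, and let $u=h(z,\zeta)$. Equation \eqref{canon} reduces to
\begin{equation}\label{wave}
\chi\Big(\nu\frac d{d\tau}\Big)y=\nu^m\Lambda_Nu,\qquad
\Lambda_Nu=\frac\mu2\Big[u+\frac1N\sum_{j=0}^{N-1}(1+\alpha\sin\theta_j)\big(u-u(\cdot+\theta_j)\big)\Big].
\end{equation}
We show that the limit problem $\nu=0$, $N=\infty$ has nonzero degree, and then perturb it.

\emph{Step 1: the limit problem.} Define $\Lambda_\infty$ by replacing the average over the $\theta_j$ with the average over the circle. For $k\ne0$ it multiplies $e^{\iota k\tau}$ by
\[
\lambda_{\pm1}=\mu(1\mp\iota\alpha/4),\qquad\lambda_k=\mu\quad(|k|\ge2).
\]
Let $S_0$ multiply $e^{\iota k\tau}$ by $k^{-m}$ for $k\neq0$ and annihilate constants. On periodic functions it is compact from $L^2$ to $C^1$, since $\sum k^{2-2m}<\infty$. For $\sigma\in[0,1]$ put
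\[
f_\sigma(y)=(1-\sigma)(-1)^{m/2}p(y)+\sigma y,
\]
so that $yf_\sigma(y)>0$ for $y\ne0$. On $C^1\times\R^2$ define
\[
\Phi_\sigma(y,\mu,\alpha)=\big(y-\hat y_0-\hat v_0-S_0\Lambda_\infty v,\ \ \|y\|_\infty-r,\ \ \mathrm{Im}\,\hat y_1\big),\qquad v=f_\sigma(y).
\]
This is a homotopy of compact perturbations of the identity. Let $\Omega$ be the bounded open set on which $y$ has exactly two zeros per period, both simple, and
\[
\mathrm{Re}\,\hat y_1>0,\qquad\|y\|_{C^1}<R,\qquad R^{-1}<\mu<R,\qquad|\alpha|<\alpha_0 .
\]

\emph{Step 2: for large $R$, no $\Phi_\sigma$ vanishes on $\partial\Omega$.} Call a periodic function \emph{two-arc} if it is nonnegative on an arc of the circle and nonpositive on the complementary arc. Degenerate arcs are allowed. This property is preserved by uniform limits. Moreover, if the derivative of a periodic function is two-arc, then so is the function, since it is monotone on each of the two arcs.

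Let $(y,\mu,\alpha)\in\bar\Omega$ be a zero of $\Phi_\sigma$. Then $y$ and $v$ are two-arc and not identically zero, and
\[
\hat v_0=0,\qquad k^m\hat y_k=\lambda_k\hat v_k\quad(k\ne0).
\]
In particular $\min y<0<\max y$. Some function $\psi=\cos(\tau-a)-b$ is positive inside the first arc of $v$ and negative inside the second. Then $\int v\psi>0$, so $\hat v_1\ne0$. By periodicity and Parseval's identity,
\[
0=\frac1{2\pi}\int_0^{2\pi}y'f_\sigma(y)\,d\tau=\sum_{k\ne0}\iota k^{1-m}\lambda_k|\hat v_k|^2=\frac{\mu\alpha}2|\hat v_1|^2 .
\]
Hence $\alpha=0$. Since $\hat y_1=\mu\hat v_1$ is real and nonzero, $\mathrm{Re}\,\hat y_1>0$. Furthermore,
\begin{equation}\label{ham}
(-1)^{m/2}y^{(m)}=\mu f_\sigma(y).
\end{equation}
It follows that $y^{(m)},\dots,y''$ are two-arc. Thus $y'$ is monotone on two complementary arcs, and each of the sets $\{y'>0\}$ and $\{y'<0\}$ is a single arc. Every critical point of $y$ is therefore a global extremum. Consequently $y$ has exactly two zeros, both simple.

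It remains to find bounds independent of $\sigma$ and $R$. The function $y-\hat y_0=\mu S_0v$ has oscillation at least $r$, and $v$ is uniformly bounded. So $\mu$ is bounded away from zero. Suppose that $\mu\to\infty$ along a sequence of such solutions. Choose $\tau_*$ with $|y(\tau_*)|=r$ and set $Y(s)=y(\tau_*+\mu^{-1/m}s)$. By \eqref{ham} and \eqref{landau}, a subsequence converges locally uniformly to a bounded solution on $\R$ of
\[
Y^{(m)}=(-1)^{m/2}f_{\sigma}(Y),\qquad|Y(0)|=r,
\]
for some $\sigma\in[0,1]$. The periods tend to infinity, so the limit has at most two sign changes. This contradicts Lemma \ref{liou}(a). Thus $\mu$ is bounded, and so is $\|y\|_{C^1}$. We fix $R$ so that $\mu$, $\mu^{-1}$ and $\|y\|_{C^1}$ are less than $R$ for all these solutions.

\emph{Step 3: the degree.} For $\sigma=1$ we have $v=y$. Step 2 gives $\alpha=0$ and $\mu=1$, so the only zero in $\bar\Omega$ is $(r\cos\tau,1,0)$. By the same argument, it remains the only zero while $\|y\|_\infty$ is deformed linearly into $2\,\mathrm{Re}\,\hat y_1$. The resulting map is smooth.

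Let $(\tilde y,\tilde\mu,\tilde\alpha)$ lie in the kernel of its derivative at this zero. The last two components show that the first harmonic of $\tilde y$ vanishes. The harmonics $k=0$ and $|k|\ge2$ of the first component then give $\tilde y=0$, and the harmonic $k=1$ gives $\tilde\mu-\iota\tilde\alpha/4=0$. The zero is therefore nondegenerate, and
\begin{equation}\label{deg}
\deg(\Phi_0,\Omega,0)=\pm1 .
\end{equation}

\emph{Step 4: the full problem.} Add two unknowns: a continuous periodic function $w$ with values in $\R^{n-1}$, and a vector $z^0\in\R^q$. Let $\Omega'$ be the product of $\Omega$ with the balls
\[
\|w\|_\infty<1,\qquad\|z^0\|<1+\max_{|a|\le R}\|z^*(ae_1)\|.
\]
For a point of $\bar\Omega'$, put $\zeta=(y,\sqrt\nu\,w)$ and solve $\nu z'=F(z,\zeta)$, $z(0)=z^0$, on $[0,2\pi]$. Now set $v=(-1)^{m/2}\beta^{-1}h(z,\zeta)$, extended periodically as an element of $L^2$. Over a unit interval of the original time, $\zeta$ varies by at most $R\nu+2\sqrt\nu$. By Lemma \ref{slow}(b), $z$ exists and is uniformly bounded for small $\nu$. By the same lemma, uniformly on $\bar\Omega'$ as $\nu\to0$,
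\begin{equation}\label{conv}
\|v-f_0(y)\|_{L^2}\to0,\qquad z(2\pi)-z^*(y(0)e_1)\to0 .
\end{equation}

Let $S_\nu$ and $H_\nu$ annihilate constants and have, for $k\ne0$, the multipliers
\[
s_k=\frac{\beta}{k^m\chi_1(\iota\nu k)}\qquad\text{and}\qquad\big((\iota\nu k)^js_k\big)_{j=1}^{n-1},
\]
respectively. Since $|\chi_1(\iota a)|\ge c(1+|a|)^{n-m}$ for real $a$, the operator $S_\nu:L^2\to C^1$ is compact. It tends to $S_0$ in norm, by dominated convergence. For $\nu\le1$, considering $\nu|k|\le1$ and $\nu|k|>1$ separately gives
\[
|(\nu k)^js_k|\le C\nu/|k|,\qquad1\le j\le n-1.
\]
So $H_\nu:L^2\to C^0$ is compact with norm $O(\nu)$. Define on $\bar\Omega'$
\[
\Psi=\big(y-\hat y_0-\hat v_0-S_\nu\Lambda_Nv,\ \ \|y\|_\infty-r,\ \ \mathrm{Im}\,\hat y_1,\ \ w-\nu^{-1/2}H_\nu\Lambda_Nv,\ \ z^0-z(2\pi)\big).
\]
This map is a continuous compact perturbation of the identity. The operators $\Lambda_N$ are uniformly bounded on $L^2$. The functions $f_0(y)$ are bounded and equicontinuous, so the Riemann sums $\Lambda_Nf_0(y)$ converge uniformly to $\Lambda_\infty f_0(y)$. With \eqref{conv}, we obtain
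\[
\Psi\to\big(\Phi_0,\ w,\ z^0-z^*(y(0)e_1)\big)\quad\text{uniformly on }\bar\Omega'\text{ as }\nu\to0,\ N\to\infty .
\]
Scaling the term $z^*(y(0)e_1)$ to zero creates no zero on $\partial\Omega'$, so the limit map has degree $\pm1$ by \eqref{deg}. Hence $\Psi$ has a zero in $\Omega'$ for small $\nu$ and large $N$.

At this zero $z$ is periodic, so $u$ is continuous and periodic. The first component of $\Psi$ gives $\hat v_0=0$ and shows that the two sides of \eqref{wave} have the same Fourier coefficients. Thus $y$ is a classical solution of \eqref{wave}. The fourth component shows that $\zeta$ consists of $y$ and its first $n-1$ derivatives with respect to $t$. We have found the required rotating wave.
\end{proof}

\begin{remark}
On slow signals a forgetful protocol acts like the static map $\beta p$, which produces no damping. A slight asymmetry $\alpha$ of the graph can then balance whatever damping remains. The tools have classical origins. Nodal properties were combined with degree theory in \cite{Rab}. An extra parameter that an energy identity forces to vanish is familiar from proofs of the Lyapunov center theorem \cite{AY}. Rotating waves in rings were studied by global bifurcation in \cite{AA}. Here the parameters are the edge weights, and the protocol is never linearized.
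\end{remark}

\section{Existence Conditions for Exact Forgetful Protocols}

Suppose that $m\ge1$ and that a forgetful protocol achieves consensus for a single follower with $a_{10}=1$. By Lemma \ref{slow}(a), all solutions tend to the origin, which is thus the only equilibrium. Since $Ae_1=0$, the point $(ye_1,z^*(ye_1))$ is an equilibrium exactly when $p(y)=0$. Therefore
\begin{equation}\label{pzero}
p(y)=0\quad\text{if and only if}\quad y=0 .
\end{equation}
The first main result covers double integrators and makes no stability requirement.

\begin{theorem}\label{th2}
Let Assumption \ref{a2} hold with $m=2$, or more generally $m\equiv2\pmod4$, and let the nonzero eigenvalues of $A$ have negative real parts. Then no forgetful protocol achieves consensus on all graphs satisfying Assumption \ref{a1}. More precisely, if it achieves consensus for a single follower with $a_{10}=1$, then the conclusion of Theorem \ref{th1} holds.
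\end{theorem}

\begin{proof}
Write $\zeta=(\zeta_1,\dots,\zeta_n)$ for the error of the single follower. The closed-loop vector field is
\[
X=\big(\zeta_2,\dots,\zeta_n,\ (A\zeta)_n+h(z,\zeta),\ F(z,\zeta)\big).
\]
By Lemma \ref{index}, its degree is $(-1)^{n+q}$. Wherever all other components vanish, the $n$th component equals $\beta p(\zeta_1)$. We can therefore deform it linearly into $\beta p(\zeta_1)$ without changing the set of zeros. By \eqref{pzero}, we can then deform $F(z,\zeta)$ into $F(z,0)$ through $F(z,\sigma\zeta)$, the origin remaining the only zero.

The field $F(\cdot,0)$ has degree $(-1)^q$, again by Lemma \ref{index}. The product formula gives
\[
(-1)^{n+q}=(-1)^{n-1}\deg(\beta p)\,(-1)^q .
\]
So $\deg(\beta p)=-1$, which means that $\beta yp(y)<0$ for $y\ne0$. As $\chi_1$ is monic and Hurwitz, $\beta>0$. Since $(-1)^{m/2}=-1$, equation \eqref{scalar} is oscillatory, and Theorem \ref{th1} applies.
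\end{proof}

When Lyapunov stability is also required, all agents satisfying Assumption \ref{a2} can be classified.

\begin{theorem}\label{th3}
Under Assumption \ref{a2}, the following statements are equivalent.
\begin{itemize}
\item[(i)] Some forgetful protocol achieves stable consensus on all graphs satisfying Assumption \ref{a1}.
\item[(ii)] Some static linear protocol does so.
\item[(iii)] $A$ has no eigenvalue with positive real part, and $m\le1$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i). That (iii) implies (ii) is known \cite{Tuna} and is easily checked. If $m=0$, take $u_i=0$. If $m=1$, choose $c$ with $c^TA=0$ and $c^TB=1$, and take $u_i=-c^T\xi_i$. Then $\dot u=-L_1u$, and the remaining modes are stable.

Assume now that (i) holds and (iii) fails. If $m\ge1$, then \eqref{pzero} holds, and by Theorem \ref{th1} equation \eqref{scalar} is not oscillatory. Consider a single follower with $a_{10}=\epsilon$:
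\begin{equation}\label{one}
\dot\xi=A\xi+\epsilon Bu,\qquad\dot z=F(z,\xi),\qquad u=h(z,\xi).
\end{equation}
If $A$ has a nontrivial unstable subspace, let $b$ be a unit vector in it. Otherwise $m\ge2$, and we let $b=e_1$. Take $M$ from Lemma \ref{slow}(b) with $R=1$, and put
\[
\Pi=\max\{\|\xi\|,\ \|z\|/(M+1)\}.
\]

\emph{Step 1: for each $\epsilon>0$, some solution starting at $(\sigma b,0)$, $\sigma\in[0,2]$, has $\max_{t\ge0}\Pi(t)=1$.} All solutions tend to the origin. By stability and Lemma \ref{kamke}, the convergence is uniform for solutions starting on this segment. So there is $T$ such that they all satisfy $\Pi(t)<1$ for $t\ge T$. By stability, the only solution starting at the origin is zero.

Approximate the vector field by smooth ones. For close approximations, $\max_{[0,T]}\Pi$ is a continuous function of $\sigma$. It is less than $1$ at $\sigma=0$ and at least $2$ at $\sigma=2$, so it takes the value $1$. Passing to the limit by Lemma \ref{kamke} gives the required solution.

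\emph{Step 2: these solutions are slow.} Along them $u$ is bounded independently of $\epsilon$. The stable component of $\xi$ starts at zero, so it is $O(\epsilon)$ uniformly in $t$. The unstable component is bounded, so it equals
\[
-\epsilon\int_t^\infty e^{A_u(t-s)}B_uu(s)\,ds,
\]
where $(A_u,B_u)$ is the unstable part of $(A,B)$. It is therefore also $O(\epsilon)$. If $m=0$, then $\xi=O(\epsilon)$, and $\|z\|\le M$ for small $\epsilon$ by Lemma \ref{slow}(b). This contradicts $\max\Pi=1$.

Let $m\ge1$, and let $y$ be the first component of $\xi$. Put $Y=\beta^{-1}\chi_1(d/dt)y$. The quantities $d^jY/dt^j$, $0\le j<m$, are independent linear functions of $\xi$. They vanish on the stable and unstable subspaces, and take the values $(1,0,\dots,0)$ at $e_1$. In the time $\tau=\epsilon^{1/m}t$, equation \eqref{canon} gives
\begin{equation}\label{slowY}
\frac{d^mY}{d\tau^m}=\beta^{-1}u .
\end{equation}
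By \eqref{landau}, the $\tau$-derivatives of $Y$ up to order $m$ are uniformly bounded. Hence
\[
\xi=Ye_1+O(\epsilon^{1/m}),\qquad dY/dt=O(\epsilon^{1/m}).
\]
Lemma \ref{slow}(b) now applies. It gives $\|z\|\le M$ for small $\epsilon$, so $\|\xi\|=1$ at some slow time $\tau_\epsilon$, and $|Y(\tau_\epsilon)|\to1$. It also gives $\beta^{-1}u-p(Y)\to0$ uniformly on $\tau\ge\tau_0$, for every $\tau_0>0$.

\emph{Step 3: passage to the limit.} Let $\epsilon\to0$, and apply the Arzel\`a--Ascoli theorem to the integral form of \eqref{slowY}. If $\tau_\epsilon$ is bounded along a subsequence, we obtain a nonzero bounded solution of \eqref{scalar} on $[0,\infty)$. By the choice of $b$, it satisfies the initial conditions in Lemma \ref{liou}(c), which is impossible. If $\tau_\epsilon\to\infty$, then the translates $Y(\tau_\epsilon+\cdot)$ yield a nonzero bounded solution on $\R$. This contradicts Lemma \ref{liou}(b).
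\end{proof}

\begin{remark}
Input-to-state stability of the closed loop with respect to disturbances implies stable consensus. Hence, for agents satisfying Assumption \ref{a2} and violating (iii), no forgetful protocol gives input-to-state stability on all weighted graphs. This includes all scalar integrator chains of order at least two. For these agents and this class of protocols, a constant term such as the one in the bounds of \cite{LD,LLDF} cannot be dropped from the stability estimate.
\end{remark}

\begin{remark}
The proofs use small weights, but normalizing by the in-degree does not help. Every graph used above has $l_{ii}\le1$ when $\nu$ and $\epsilon$ are small. Take two copies of its followers, and join each follower to its twin in both directions with weight $1-l_{ii}$. Each solution on the original graph gives a solution on the new graph in which twins agree. Theorems \ref{th2} and \ref{th3} therefore remain true if consensus is required only on graphs with all $l_{ii}=1$.
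\end{remark}

\begin{remark}
The single-input assumption cannot simply be dropped. If $B=I$ and $A$ is nilpotent, then $u_i=-\xi_i$ achieves stable consensus on every graph satisfying Assumption \ref{a1}; compare \cite{Tuna}.
\end{remark}

\section{Examples}

Both examples concern double integrators, for which $\xi_i=(y_i,\dot y_i)$, $m=2$ and $\beta=1$.

First consider the robust protocol \eqref{leak}. Write $K=-[k_1\ \ k_2]$. Since $A+BK$ is Hurwitz, $k_1>0$, and
\[
p(y)=-k_1y\Big(1+\frac{k_1|y|}{\sqrt\varphi}+(P^{-1})_{11}y^2\Big).
\]
Equation \eqref{scalar} is oscillatory. For every $\varphi>0$ and every $r>0$, Theorem \ref{th1} gives a graph on which the undisturbed network oscillates forever with amplitude $r$. Along this solution $z_i\ge0$, because $\dot z_i>0$ whenever $z_i<0$. It is thus a solution of the protocol as stated in \cite{LLDF}. In particular, that protocol has no ultimate bound independent of the weighted graph, even without disturbances.

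Next consider the memoryless protocol
\begin{equation}\label{ex}
u_i=-\tfrac15(\rho_iy_i+\dot y_i),\qquad\rho_i=y_i^2+\dot y_i^2 .
\end{equation}
On any graph satisfying Assumption \ref{a1}, the linearization has $N$ zero eigenvalues, and the others are those of $-L_1/5$. The invariance equation shows that the center manifold has the form $\dot y_i=-y_i^3+O(\|y\|^5)$. On it, $\|y\|^2$ decreases strictly near the origin. By the reduction principle \cite[Theorem 8.2]{Khal}, consensus is locally asymptotically stable on every such graph. No local argument can therefore exclude \eqref{ex}.

The failure guaranteed by Theorem \ref{th2} can here be displayed explicitly. Take four followers, and let follower $i$ receive from the leader and from follower $i+1$ (mod $4$), with unit weights. Let
\[
y_i(t)=\sqrt2\cos(t+i\pi/2),\qquad i=1,\dots,4.
\]
Then $\rho_i=2$ and $u_{i+1}=\dot u_i$, so
\[
2u_i-u_{i+1}=-\tfrac15(4y_i-\ddot y_i)=\ddot y_i .
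\]
Thus \eqref{canon} holds, and the network has an exact periodic solution.

\section{Conclusion}

We have shown that ultimate boundedness requires no memory, whereas consensus of double integrators on all weighted leader-rooted digraphs cannot be achieved by any forgetful protocol of the form \eqref{prot}. For stabilizable single-input agents without nonzero imaginary eigenvalues, forgetful protocols achieve stable consensus on all these graphs exactly when static linear ones do. Our results do not cover protocols required to work only on unweighted graphs, protocols that differ between followers, agents with several inputs, or agents with nonzero imaginary eigenvalues. We also do not know whether the stability requirement in Theorem \ref{th3} can always be removed.

\begin{thebibliography}{99}
\bibitem{LWDR} Z. Li, G. Wen, Z. Duan and W. Ren, Designing fully distributed consensus protocols for linear multi-agent systems with directed graphs, \emph{IEEE Trans. Automat. Control} 60 (2015); arXiv:1312.7377.
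\bibitem{LLDF} Y. Lv, Z. Li, Z. Duan and G. Feng, Novel distributed robust adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances, arXiv:1511.01331.
\bibitem{LD} Z. Li and Z. Duan, Distributed adaptive consensus protocols for linear multi-agent systems with directed graphs and external disturbances, arXiv:1410.7496.
\bibitem{Tuna} S. E. Tuna, Conditions for synchronizability in arrays of coupled linear systems, \emph{IEEE Trans. Automat. Control} 54 (2009); arXiv:0811.3530.
\bibitem{TBS} E. Tegling, B. Bamieh and H. Sandberg, Scale fragilities in localized consensus dynamics, \emph{Automatica} 153 (2023); arXiv:2203.11708.
\bibitem{LSS} Z. Liu, A. Saberi and A. A. Stoorvogel, Scale-free noncollaborative linear protocol design for a class of homogeneous multi-agent systems, \emph{IEEE Trans. Automat. Control} 69 (2024), 3333--3340; arXiv:2306.01582.
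\bibitem{FS} A. Farnam and A. Sarlette, Toward a comprehensive impossibility result for string stability, \emph{IEEE Trans. Automat. Control} 65 (2020).
\bibitem{HT} J. Hansson and E. Tegling, A closed-loop design for scalable high-order consensus, \emph{Proc. IEEE Conference on Decision and Control}, 2023.
\bibitem{Deim} K. Deimling, \emph{Nonlinear Functional Analysis}, Springer, 1985.
\bibitem{Hart} P. Hartman, \emph{Ordinary Differential Equations}, Wiley, 1964.
\bibitem{KZ} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.
\bibitem{Hopp} F. C. Hoppensteadt, Singular perturbations on the infinite interval, \emph{Trans. Amer. Math. Soc.} 123 (1966).
\bibitem{Khal} H. K. Khalil, \emph{Nonlinear Systems}, 3rd ed., Prentice Hall, 2002.
\bibitem{Rab} P. H. Rabinowitz, Some global results for nonlinear eigenvalue problems, \emph{J. Funct. Anal.} 7 (1971).
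\bibitem{AY} J. C. Alexander and J. A. Yorke, Global bifurcations of periodic orbits, \emph{Amer. J. Math.} 100 (1978).
\bibitem{AA} J. C. Alexander and G. Auchmuty, Global bifurcations of phase-locked oscillators, \emph{Arch. Rational Mech. Anal.} 93 (1986).
\end{thebibliography}

\end{document}
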